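# Edgeworth Expansions at the Full Panel Rate without an Ordering of the Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of an $N\times T$ panel generated nonlinearly by independent shocks. The panel need not be stationary, and its units need not be ordered or located in a metric space. Under $p\ge3$ moments and a summability condition on the interactions of the shocks, we prove a Berry–Esseen bound of order $(NT)^{-1/2}$ and an Edgeworth expansion with remainder $O((NT)^{-(p-2)/2})$. The expansion requires some smoothness, and we identify the necessary and sufficient amount. Cross-sectional heteroskedasticity can supply it even when all shocks are lattice valued. For $p\ge4$, the exponent in the summability condition is optimal. The results cover nonlinear autoregressions on dense as well as sparse networks.

## 1 Introduction

A large panel has $NT$ observations, and one would like a distributional approximation to benefit from all of them. To state the problem, consider mean-zero variables $\{u_{it}\mid i\in[N],\,t\in[T]\}$, write $U_t=(u_{1t},\ldots,u_{Nt})^\top$ and $\mathbb N=NT$, and let

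$$S_{\mathbb N}=\frac1{\sqrt{\mathbb N}}\sum_{i=1}^N\sum_{t=1}^Tu_{it}.$$

Gao, Peng and Yan (2022), henceforth GPY, allow for both cross-sectional dependence (CSD) and serial correlation by treating $\overline U_t=N^{-1/2}\sum_iu_{it}$ as a single time series. They assume four moments and $\sum_tt^2\lambda_{t,4}<\infty$, where $\lambda_{t,p}$ is the coupling coefficient recalled in Example 1. Their Theorem 2.1 states a one-term Edgeworth expansion with remainder $O(T^{-1}(\log T)^5)$. Three questions follow. (i) Can the remainder use the cross-section and reach $1/(NT)$? (ii) How much dependence can be tolerated? (iii) What smoothness is needed?

The last question cannot be avoided. Independent random signs with $N=\lfloor\sqrt T\rfloor$ satisfy the assumption of GPY, yet $S_{\mathbb N}$ has atoms of order $T^{-3/4}$. Their expansion therefore needs an additional condition.

The closest study is Jirak, Wu and Zhao (2021). For one stationary series with $\sum_tt^2\lambda_{t,4}<\infty$, they obtain the remainder $T^{-1}(\log T)^5$ plus a term measuring lack of smoothness. Götze and Hipp (1983) give expansions of all orders under geometric mixing and a conditional Cramér condition. Jirak (2016, 2026) proves optimal Berry–Esseen bounds under polynomial dependence. All these arguments use the ordering of time. For linear panels, Gao, Liu, Peng and Yan (2025) report the remainder $(NT)^{-1}\vee T^{-2}$. Without an ordering, there are Berry–Esseen bounds under local dependence (Chen and Shao, 2004; Cai, Shao and Zhang, 2026), central limit theorems under functional dependence (Jiang, Wang, Wu and Xu, 2025), and cumulant expansions for bounded functions of independent variables (Isaev, 2025).

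In this paper, we use one condition, which involves neither an ordering nor a distance and allows every pair of shocks to interact. Our contributions are as follows.

1. We obtain expansions of every order with remainder $n^{-(p-2)/2}$, where the effective sample size is $n=NT$ under weak CSD. As for independent data, $p$ moments suffice and no logarithm appears.
2. We find the critical dependence exponent for $p\ge4$. It is $(p-3)/2+1/(2p)$. In the setting of GPY, this replaces the weight $t^2$ by $t^\beta$ for any $\beta>5/8$, and removes the factor $(\log T)^5$.
3. We characterize the smoothness required, and show that heteroskedasticity in one cross-section can replace Cramér's condition.

Section 2 presents the framework and the results, and Section 3 concludes. Appendix A proves the main results, and Appendix B contains the preliminary lemmas.

We use the following symbols. $[m]=\{1,\ldots,m\}$; $|J|$ is the size of a set $J$; $\|X\|_p=(E|X|^p)^{1/p}$; $|W|_1$ and $|W|_\infty$ are the largest absolute column and row sums of a matrix; $\mathrm i$ is the imaginary unit; $\Psi$ and $\psi$ are the standard normal distribution function and density. Given independent shocks $\{\varepsilon_j\}$, we let $\mathscr F_J=\sigma(\varepsilon_j:j\in J)$, write $E_J$ for integration over the shocks in $J$, and put $D_JX=X-E_JX$. For $J=\{j\}$ we write $E_j$ and $D_j$.

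## 2 The Setup and Asymptotic Theory

### 2.1 The Setup

Let $\{\varepsilon_j\mid j\in\mathcal J\}$ be a countable family of independent random elements. Apart from $p$, $\beta$ and $K$, everything in the next assumption may change with $(N,T)$.

**Assumption 1.** Let $p\ge3$, $\beta>0$, $K\ge1$ and $n\ge1$. The variable $S=\sqrt n\,S_{\mathbb N}$ is a countable sum $S=\sum_\nu Y_\nu$, where $E[Y_\nu]=0$ and $Y_\nu$ is $\mathscr F_{J_\nu}$-measurable for a finite nonempty set $J_\nu$. With

$$y_\nu=\|Y_\nu\|_p,\qquad \pi_j=\sum_{\nu:\,j\in J_\nu}|J_\nu|^\beta y_\nu,$$

we have

$$\sup_j\pi_j\le K,\qquad \sum_j\pi_j\le Kn,\qquad \sigma^2:=E[S^2]\ge n/K.$$

The quantity $\pi_j$ adds up the interactions involving shock $j$, with a penalty for those involving many shocks. Such norms are standard for Gibbs measures (Georgii, 1988). The sets $J_\nu$ are otherwise arbitrary. We give three examples, which are verified in Appendix A.

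**Example 1 (the framework of GPY).** Let $U_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with i.i.d. vectors $\varepsilon_t$. Let $\lambda_{t,p}=\|\overline U_t-\overline U_t^*\|_p$, where $\overline U_t^*$ is computed with $\varepsilon_0,\varepsilon_{-1},\ldots$ replaced by independent copies. Suppose that $\|\overline U_0\|_p+\sum_{t\ge1}t^\beta\lambda_{t,p}$ is bounded and that $E[S_{\mathbb N}^2]$ is bounded away from zero. Then Assumption 1 holds with $n=T$.

In this generality $n=T$ cannot be improved, since all units may be copies of one series. The next two examples have weak CSD.

**Example 2 (sparse influence).** Let $U_t=\sum_{k\ge0}B_kV_{t-k}$ with $\sum_k|B_k|_1\le K_0$. The entries $v_{it}\in L^p$ of $V_t$ are arbitrary mean-zero functions of the shocks. Form the matrix of functional dependence measures $\|D_jv_{it}\|_p$ (Wu, 2005), with rows $(i,t)$ and columns $j$. Suppose that, for all $m\ge1$, each row and each column has fewer than $m$ entries above $K_0m^{-\alpha}$. If $E[S_{\mathbb N}^2]$ is bounded away from zero, then Assumption 1 holds with $n=NT$ for every $\beta\in(0,\alpha-3/2)$.

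This covers the moving average and GARCH panels in Corollary 2.1 of GPY, provided the loading matrix $\Omega^{1/2}$ of the latter has bounded column sums. It also covers nonlinear transmission between units.

**Example 3 (nonlinear network autoregression).** Let $u_{it}=z_{it}-E[z_{it}]$, where

$$z_{it}=\sum_{j=1}^Nw_{ij}f(z_{j,t-1})+\varepsilon_{it},\qquad t\in\mathbb Z.$$

The $\varepsilon_{it}$ are independent and centered, with bounded $p$-th moments and variances bounded away from zero. The function $f$ is real on $\mathbb R$, and is holomorphic with $|f|\le1$ on the strip $|\mathrm{Im}\,z|<1$; an example is $\tanh(\pi z/4)$. The matrix $W=(w_{ij})$ satisfies $|W|_1\vee|W|_\infty\le\lambda$ for a constant $\lambda<1/4$. Then Assumption 1 holds with $n=NT$ for every $\beta>0$.

Example 3 is a nonlinear counterpart of the model of Zhu et al. (2017). The network may be a lattice, an expander or a complete graph.

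### 2.2 The Expansion

Throughout, let

$$b=\frac{p-2}2,\qquad r=\lceil p\rceil-1,\qquad \beta_p=\max\Big\{\frac12,\ \frac{p-3}2+\frac1{2p}\Big\}.$$

Let $\kappa_k$ be the $k$-th cumulant of $S/\sigma$, which is also the standardized version of $S_{\mathbb N}$. With $\mathrm{He}_k$ the Hermite polynomials, define

$$\Psi_r(w)=\Psi(w)-\psi(w)\sum\mathrm{He}_{3m_3+\cdots+rm_r-1}(w)\prod_{k=3}^r\frac1{m_k!}\Big(\frac{\kappa_k}{k!}\Big)^{m_k},$$

where the sum is over integers $m_k\ge0$ with $1\le\sum_k(k-2)m_k\le r-2$. For $p=4$ this is $\Psi_3(w)=\Psi(w)+\frac16\kappa_3(1-w^2)\psi(w)$. The error of interest is

$$\Delta=\sup_w|\Pr(S/\sigma\le w)-\Psi_r(w)|.$$

Let $F$ and $\varphi$ be the distribution function and the characteristic function of $S$. Fix an even smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Given $x_0>0$, let $\Upsilon$ be the function with Fourier transform $\chi_0(x/x_0)$, and put

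$$\mathscr R=\sup_w|F(w)-(F*\Upsilon)(w)|.$$

Thus $\mathscr R$ measures the roughness of $F$ on a fixed scale, and depends only on frequencies $|x|\ge x_0/2$. It plays the role of the Berry–Esseen characteristic of Jirak et al. (2021).

**Theorem 2.1.** *Let Assumption 1 hold with $\beta>\beta_p$. There are $x_0\in(0,1]$ and $C$, depending only on $(p,\beta,K)$, such that:*

1. *$|\kappa_k|\le Cn^{-(k-2)/2}$ for $3\le k\le r$, and $\sup_w|\Pr(S/\sigma\le w)-\Psi(w)|\le Cn^{-1/2}$;*
2. *$|\Delta-\mathscr R|\le Cn^{-(p-2)/2}$;*
3. *for every $B\ge x_0/2$,*

$$\Delta\le C\Big\{n^{-(p-2)/2}+\int_{x_0/2}^B\frac{|\varphi(x)|}x\,dx+\frac1{B\sqrt n}\Big\}.$$

The first result needs no smoothness. By the second, $\Delta=O(n^{-b})$ if and only if $\mathscr R=O(n^{-b})$. For integer $p$, the order $n^{-b}$ is that of the first omitted term for i.i.d. data, so it cannot be improved.

Since $\beta_4=5/8$, Example 1 gives a corrected and stronger form of the theorem of GPY.

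**Corollary 2.1.** *In Example 1 with $p=4$ and $\beta>5/8$,*

$$\sup_w\Big|\Pr(S/\sigma\le w)-\Psi(w)-\frac{\kappa_3}6(1-w^2)\psi(w)\Big|=\mathscr R+O(T^{-1}).$$

### 2.3 On Smoothness

In a dynamic panel, the shocks of the final period have had no time to interact. This gives a simple way to control high frequencies. Limits are now taken along any sequence of panels with $n\to\infty$.

**Assumption 2.** There are a $\sigma$-field $\mathscr C$ and variables $Z_1,\ldots,Z_q$, conditionally independent given $\mathscr C$, such that $S-\sum_iZ_i$ is $\mathscr C$-measurable. In addition, one of the following holds.

(a) $q/\log n\to\infty$, and $|E[e^{\mathrm ixZ_i}\mid\mathscr C]|\le\rho$ a.s. for all $i$ and $|x|\ge1$, where $\rho<1$ is fixed.

(b) $q\ge n^{c_0}$ for a fixed $c_0>0$, and $Z_i=v(i/q)e_i$. Here $v\in C^\infty[0,1]$ is fixed and is not a polynomial, and the $e_i$ are i.i.d. with a fixed nondegenerate law and independent of $\mathscr C$.

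**Theorem 2.2.** *Under Assumption 1 with $\beta>\beta_p$ and Assumption 2, $\Delta=O(n^{-(p-2)/2})$.*

**Corollary 2.2.** *Consider Example 2 with $\alpha>\beta_p+3/2$, or Example 3. For all $N$ and $T$,*

$$\sup_w|\Pr(S/\sigma\le w)-\Psi(w)|\le\frac C{\sqrt{NT}}.$$

*If Assumption 2 also holds, then $\Delta=O((NT)^{-(p-2)/2})$. In particular, four moments give the remainder $O(1/(NT))$.*

The first bound removes the term $T^{-1}(\log T)^5$ from Corollary 2.1 of GPY, and requires three moments instead of eight.

In Example 3 one may take $Z_i=\varepsilon_{iT}$ and $q=N$. Suppose, for instance, that $\varepsilon_{it}=\sqrt{1+i/N}\,e_{it}$ with i.i.d. random signs $e_{it}$, and that $T$ is at most a power of $N$. Then (b) applies, and expansions of every order hold although each shock takes only two values. That unequal weights can improve the normal approximation of independent sums is known from Klartag and Sodin (2012).

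### 2.4 On the Dependence Exponent

**Proposition 2.1.** *Let $p\ge4$ and $0<\beta<\beta_p$. There is a sequence of panels satisfying Assumptions 1 and 2(a), with $n=NT\to\infty$, for which $n^{(p-2)/2}\Delta\to\infty$.*

Hence $\beta_p$ is the critical exponent for Assumption 1 when $p\ge4$. We do not claim that it is critical within Examples 1 and 2, or for $p<4$. In particular, for the Berry–Esseen bound of a single stationary series, the condition of Jirak (2026) is weaker than that of Example 1.

## 3 Conclusion

Under weak CSD, the Edgeworth expansion of a panel sum is as accurate as that of $NT$ independent observations, and no geometry of the cross-section is needed. The boundary case $\beta=\beta_p$ remains open. We have not treated studentized or bootstrap statistics.

## Appendix A

### A.1 Outline, Symbols and Useful Bounds

**Outline.** We first remove the interactions that involve nearly $n$ shocks, and then treat two ranges of frequencies.

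- At low frequencies (Lemma B.4), we switch on the interactions in order of size. The derivative along this path is expanded by a recursion in the tradition of Tikhomirov (1980); see also Liu and Austern (2023). Maurey's sampling argument (Pisier, 1981) keeps the number of shocks in each term under control.
- At intermediate frequencies (Lemma B.5), we resample a small set of shocks and expand in the non-additive part, as is done for U-statistics by Bickel, Götze and van Zwet (1986). Since blocks are unavailable, the set is drawn at random and then pruned. Finner's inequality controls the remaining interactions.

The removed interactions are restored last, and this step produces the term $1/(2p)$ in $\beta_p$.

**Notation.** Constants $c,C>0$ depend only on $(p,\beta,K)$ and on the fixed quantities of the statement being proved. We write $\nu\ni j$ for $j\in J_\nu$, and set

$$L=\log n,\qquad \zeta=p-r\in(0,1],\qquad \eta=\frac\zeta{16p},\qquad \gamma=\frac\eta{8p}.$$

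Let $G(w)=\Psi_r(w/\sigma)$, with Fourier–Stieltjes transform $\widehat G$. Considering $p\le4$ and $p\ge4$ separately, one checks that $\beta>\beta_p$ implies

$$\beta>\tfrac12,\qquad 2\beta>b,\qquad \beta>1-\tfrac2p,\qquad 1+\beta>\tfrac{p-1+\eta}2.\tag{A.1}$$

**Useful bounds.** Enumerate $J=\{j_1,j_2,\ldots\}$. Then $D_JX=\sum_kE_{\{j_1,\ldots,j_{k-1}\}}D_{j_k}X$ is a sum of reverse martingale differences. The inequalities of Burkholder and Minkowski give

$$\|D_JX\|_p^2\le C\sum_{j\in J}\|D_jX\|_p^2.\tag{A.2}$$

For second moments the constant is one.

A *subsum* is a variable $\widetilde S=\sum_\nu c_\nu Y_\nu$ with $c_\nu\in[0,1]$. It has *range* $m$ if $c_\nu=0$ whenever $|J_\nu|>m$. We have $\|D_j\widetilde S\|_p\le2\sum_{\nu\ni j}c_\nu y_\nu$ and $\sum_j\pi_j^2\le K^2n$. Hence, if $d\ge1$ and $c_\nu=0$ whenever $|J_\nu|<d$,

$$\|D_J\widetilde S\|_p\le Cd^{-\beta}\sqrt{|J|},\qquad \|\widetilde S\|_p\le Cd^{-\beta}\sqrt n.\tag{A.3}$$

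We also use three published results.

- **Finner (1992).** Let $X_\nu\ge0$ be $\mathscr F_{J_\nu}$-measurable, for finitely many $\nu$. If $\theta_\nu\ge0$ and $\sum_{\nu\ni j}\theta_\nu\le1$ for all $j$, then $E\prod_\nu X_\nu^{\theta_\nu}\le\prod_\nu(EX_\nu)^{\theta_\nu}$.
- **Smoothing (Feller, 1971, XVI.3).** Let $k_B$ be the probability density with Fourier transform $(1-|x|/B)_+$. If $F$ is a distribution function, $G(-\infty)=0$, $G(\infty)=1$ and $|G'|\le m$, then $\sup|F-G|\le2\sup|(F-G)*k_B|+24m/(\pi B)$.
- **Concentration (Petrov, 1995, Chapter 1).** For any random variable $X$ and $x_0>0$, $\sup_w\Pr(w\le X\le w+1/x_0)\le Cx_0^{-1}\int_{-x_0}^{x_0}|Ee^{\mathrm ixX}|\,dx$, with an absolute constant $C$.

### A.2 Proofs of Main Results

**Verification of Example 1.** We use the dyadic decomposition of Liu, Xiao and Wu (2013). Put $\overline U_{t,m}=E[\overline U_t\mid\varepsilon_t,\ldots,\varepsilon_{t-m+1}]$ and $\mu_m=\|\overline U_t-\overline U_{t,m}\|_p$. Jensen's inequality gives $\mu_m\le\lambda_{m,p}$, and $\mu_m\le2\mu_{m'}$ for $m'\le m$. Thus

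$$\sum_{l\ge0}2^{l(1+\beta)}\mu_{2^l}\le C\sum_{t\ge1}t^\beta\lambda_{t,p}.$$

Write $S=\sum_t\overline U_t$ as the sum of the terms $\overline U_{t,1}$ and $\overline U_{t,2^l}-\overline U_{t,2^{l-1}}$, $l\ge1$. A term of level $l$ uses $2^l$ shocks and has norm at most $\mu_{2^l}+\mu_{2^{l-1}}$. Each shock occurs in at most $2^l$ such terms. Hence $\pi_j\le C$ and $\sum_j\pi_j\le CT$. ∎

**Verification of Example 2.** Write $a=(i,t)$. Then $S=\sum_ac_av_a$ with $|c_a|\le K_0$ and $\sum_a|c_a|\le K_0NT$. Let $J_{a,l}=\{j:\|D_jv_a\|_p>K_02^{-l\alpha}\}$. We have $|J_{a,l}|<2^l$, and each $j$ lies in fewer than $2^l$ of the sets of level $l$. By (A.2),

$$\|v_a-E[v_a\mid\mathscr F_{J_{a,l}}]\|_p^2\le C\sum_{m\ge1}(m\vee2^l)^{-2\alpha}\le C2^{l(1-2\alpha)}.$$

Take as the $Y_\nu$ the nonzero terms $c_a(E[v_a\mid\mathscr F_{J_{a,l}}]-E[v_a\mid\mathscr F_{J_{a,l-1}}])$, $l\ge1$. Both $\pi_j$ and $(NT)^{-1}\sum_j\pi_j$ are at most $C\sum_l2^{l(3/2+\beta-\alpha)}<\infty$. ∎

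**Verification of Example 3.** Put $f_k=f^{(k)}/k!$. Cauchy's estimate gives $|f_k|\le1$ on $\mathbb R$. In particular, the recursion is a contraction and has at most one solution.

Consider finite rooted plane trees with vertices labelled by units. Give the root the label $i$ and the date $t$, and give a vertex of depth $d$ the date $t-d$. The weight of a tree is a product. Each edge from a parent labelled $j$ to a child labelled $j'$ contributes $w_{jj'}$. Each vertex with label $j$, date $t'$ and $k$ children contributes $f_k(\varepsilon_{jt'})$. Let $v_{it}$ be the sum of all weights.

The number of shapes with $m$ vertices is the Catalan number $\mathrm{Cat}_{m-1}\le4^{m-1}$. Fix a shape and the label of any one vertex. Removing the other vertices leaf by leaf, using a row or a column sum each time, shows that the sum of $\prod|w_{jj'}|$ over the remaining labels is at most $\lambda^{m-1}$. Hence $|v_{it}|\le\sum_m\mathrm{Cat}_{m-1}\lambda^{m-1}\le2$. Splitting each tree at its root gives

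$$v_{it}=\sum_{k\ge0}f_k(\varepsilon_{it})\Big(\sum_jw_{ij}v_{j,t-1}\Big)^k=f\Big(\varepsilon_{it}+\sum_jw_{ij}v_{j,t-1}\Big),$$

because the inner sum has modulus below $1/2$. So $z_{it}=\varepsilon_{it}+\sum_jw_{ij}v_{j,t-1}$ is the solution.

It follows that $S$ is the sum of the $\varepsilon_{it}$, $t\in[T]$, and of the centered weights of trees rooted at dates $0,\ldots,T-1$, each multiplied by a column sum of $W$. A given shock can sit at any of the $m$ vertices, and this choice fixes the date of the root. Therefore $\pi_j$ and $(NT)^{-1}\sum_j\pi_j$ are at most $C+C\sum_mm^{1+\beta}(4\lambda)^{m-1}$.

Finally, increase $\varepsilon_{it}$ by $h>0$, where $t\in[T]$. The vector $(z_{j,t+k})_j$ moves by at most $\lambda^kh$ in $\ell^1$. So $S$ increases by at least $h-h\lambda/(1-\lambda)\ge2h/3$, and

$$\sigma^2\ge\sum_{i,t}\mathrm{Var}(E[S\mid\varepsilon_{it}])\ge\frac49\sum_{i,t}\mathrm{Var}(\varepsilon_{it})\ge cNT.\qquad∎$$

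**Proof of Theorem 2.1.** By (A.3) the $\kappa_k$ are bounded, so we may assume that $n$ is large. Write $S=S^\circ+R$, where $R$ collects the terms with $|J_\nu|>n/L^3$. Fix $\beta'\in(\beta_p,\beta)$. Since $\sum_\nu|J_\nu|^{1+\beta}y_\nu\le Kn$,

$$\|R\|_p\le Kn(n/L^3)^{-1-\beta}\le Cn^{-\beta'}.$$

Thus $S^\circ$ satisfies Assumption 1 with $2K$ in place of $K$, and Lemmas B.4 and B.5 apply to it. We mark its associated quantities by $\circ$, and take $x_0$ from Lemma B.5.

By multilinearity, Hölder's inequality and (A.3), the $k$-th cumulants of $S$ and $S^\circ$ differ by at most $C\|R\|_pn^{(k-1)/2}$ for $k\le r$. Consequently $\sigma/\sigma^\circ-1$ and $\kappa_k-\kappa_k^\circ$ are $O(n^{-\beta'-1/2})=O(n^{-b})$. With Lemma B.4, this proves the bound on $\kappa_k$, and it also gives $\sup|G-G^\circ|\le Cn^{-b}$.

The function $|\widehat G^\circ(x)|$ is at most $Ce^{-cnx^2}$. Lemmas B.4 and B.5 therefore yield

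$$\int_{|x|\le x_0}\frac{|\varphi^\circ(x)-\widehat G^\circ(x)|}{|x|}\,dx\le Cn^{-b}.\tag{A.4}$$

By Fourier inversion, $\sup|F^\circ*\Upsilon-G^\circ|\le Cn^{-b}$. Since $b\ge1/2$, (A.4) also gives $\int_{|x|\le x_0}|\varphi^\circ|\le Cn^{-1/2}$. By the concentration inequality, $S^\circ$ falls in any unit interval with probability at most $Cn^{-1/2}$. As $\Upsilon$ decays rapidly,

$$\sup_w\|\Upsilon(w-S^\circ)\|_{p/(p-1)}\le Cn^{-1/2+1/(2p)}.$$

Now $(F*\Upsilon)(w)=E\int_{-\infty}^{w-S}\Upsilon$. Taylor's formula and Hölder's inequality give

$$|(F-F^\circ)*\Upsilon(w)|\le E|R\,\Upsilon(w-S^\circ)|+CE[R^2]\le C\big(n^{-\beta'-1/2+1/(2p)}+n^{-2\beta'}\big)\le Cn^{-b},$$

where we used $\beta'>\beta_p$ and (A.1). Altogether,

$$\sup|F*\Upsilon-G|\le Cn^{-b},\tag{A.5}$$

which implies the second result.

For the third result, the Fourier–Stieltjes transform of $(F-F*\Upsilon)*k_B$ is bounded by $|\varphi|$ and vanishes unless $x_0/2\le|x|\le B$. By inversion and (A.5),

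$$\sup|(F-G)*k_B|\le Cn^{-b}+\frac1\pi\int_{x_0/2}^B\frac{|\varphi(x)|}x\,dx.$$

Apply the smoothing inequality with $|G'|\le Cn^{-1/2}$. Finally, the choice $B=x_0/2$ and the bound $\sup|\Psi_r-\Psi|\le Cn^{-1/2}$ give the first result. ∎

**Proof of Theorem 2.2.** Take $B=n^b$ in Theorem 2.1.3. It suffices to show that $|\varphi(x)|\le e^{-cq}$ for $x_0/2\le x\le n^b$ and large $n$. Under either condition, $|\varphi(x)|\le E\prod_i|E[e^{\mathrm ixZ_i}\mid\mathscr C]|$.

(a). Every characteristic function $\phi$ satisfies $1-|\phi(2x)|^2\le4(1-|\phi(x)|^2)$. The bound in (a) thus extends to $|x|\ge x_0/2$ with a larger $\rho<1$, and the claim follows.

(b). Write $v_i=v(i/q)$. Then

$$|\varphi(x)|^2\le\exp\Big\{-E\sum_i\big(1-\cos(xv_i(e_1-e_2))\big)\Big\}.$$

With positive probability, $|e_1-e_2|$ lies in a fixed compact subset of $(0,\infty)$. So it is enough to prove $\sum_i(1-\cos(zv_i))\ge cq$ for $c\le|z|\le Cn^b$.

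Fix an integer $k>b/c_0$. Since $v$ is not a polynomial, there are $v_*>0$ and an interval $[a,a+2\ell]\subset(0,1]$ on which $v_*\le|v^{(k)}|\le2v_*$. Let $g=\lfloor c_*q|z|^{-1/k}\rfloor$, where $c_*$ is so small that $kg/q\le\ell$ and $2v_*c_*^k\le\pi$. For large $n$ we have $g\ge1$. For $i/q\in[a,a+\ell]$, the mean value theorem for finite differences gives

$$v_*(c_*/2)^k\le\Big|\sum_{l=0}^k(-1)^l\binom kl zv_{i+lg}\Big|\le\pi.$$

Hence one of the numbers $zv_{i+lg}$ is at distance at least $v_*(c_*/4)^k$ from $2\pi\mathbb Z$. Each index arises from at most $k+1$ values of $i$, so at least $cq$ indices have this property. ∎

Corollaries 2.1 and 2.2 follow by applying the theorems to the examples.

**Proof of Proposition 2.1.** Like the lower bounds of Jirak (2026), the example is a small nonlinear perturbation of a Gaussian sum. Assumption 1 becomes stronger as $\beta$ increases, so we may suppose $\beta\ge1/2$.

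Let $N=\lceil(\log T)^2\rceil$, and let the $\varepsilon_{it}$ be i.i.d. standard normal. Put

$$X=\sum_{t<T}\sum_i\varepsilon_{it},\qquad V=\sum_i\varepsilon_{iT},\qquad \varpi=\Pr(|X|\le1)\asymp n^{-1/2},\qquad a=n^{1/(2p)-\beta}\le1.$$

Define $R=a(1\{|X|\le1\}-\varpi)$, $u_{it}=\varepsilon_{it}$ for $t<T$, and $u_{iT}=\varepsilon_{iT}+R/N$. Then $S=X+V+R$ and $\|R\|_p\le Cn^{-\beta}$. Treating $R$ as a single term gives Assumption 1, and Assumption 2(a) holds with $Z_i=\varepsilon_{iT}$.

Since $X+V$ is normal, $\kappa_k=O(\|R\|_p/\sqrt n)$, so $\Psi_r(0)=\frac12+O(n^{-\beta-1/2})$. On the other hand,

$$\begin{aligned}\Pr(S\le0)&=\Pr(X+V\le a\varpi)-\Pr(|X|\le1,\ a\varpi-a<X+V\le a\varpi)\\&\le\frac12+\frac{Ca\varpi}{\sqrt n}-\frac{ca\varpi}{\sqrt N}.\end{aligned}$$

As $a\varpi\asymp n^{-b+\beta_p-\beta}$, we obtain $\Delta\ge cn^{-b+\beta_p-\beta}/\log n$ for large $n$. ∎

## Appendix B

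### B.1 Preliminary Lemmas

Assumption 1 holds with $\beta>\beta_p$ throughout. In the first three lemmas, $\widetilde S$ is a subsum with characteristic function $\widetilde\varphi$, $m\ge1$, and $J$ is a set with $|J|\le m$.

**Lemma B.1.** *For $h\ge1$, there are $I\supset J$ with $|I|\le Cmh^6$ and an $\mathscr F_I$-measurable $Z$ such that $\|D_J\widetilde S-Z\|_p\le C\sqrt m/h$.*

**Lemma B.2.** *If $\widetilde S$ has range $m$, then $D_J\widetilde S$ is a countable sum $\sum_aZ_a$, in which each $Z_a$ depends on at most $4m$ shocks and $\sum_a\|Z_a\|_p\le C\sqrt m$.*

**Lemma B.3.** *Let $\widetilde S$ have range $m$, let $l\in[r]$, and let $Y\in L^{p/l}$ be $\mathscr F_J$-measurable. There are numbers $a_k$, with $|a_k|\le C\|Y\|_{p/l}m^{k/2}$, such that for all $x$, with $z=|x|\sqrt m$,*

$$\Big|E[Ye^{\mathrm ix\widetilde S}]-\widetilde\varphi(x)\sum_{k=0}^{r-l}a_kx^k\Big|\le C\|Y\|_{p/l}\,z^{p-l}\big(|\widetilde\varphi(x)|+z^\eta\big).$$

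In the last two lemmas, $n$ is large and $|J_\nu|\le n/L^3$ for all $\nu$.

**Lemma B.4.** *We have $|\kappa_k|\le Cn^{-(k-2)/2}$ for $3\le k\le r$, and*

$$\int_{|x|\le n^{\gamma-1/2}}\frac{|\varphi(x)-\widehat G(x)|}{|x|}\,dx\le Cn^{-b}.$$

**Lemma B.5.** *There are $x_0\in(0,1]$ and $c>0$ such that $|\varphi(x)|\le Cn^{-b-c}$ for $n^{\gamma-1/2}\le|x|\le x_0$.*

### B.2 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** By (A.3) and $\beta>1/2$, the terms with $|J_\nu|>h^2$ contribute at most $C\sqrt m/h$ to $D_J\widetilde S$ in $L^p$. Let $X$ be the contribution of the other terms. Only sets $J_\nu$ meeting $J$ matter, so

$$\sum_k\|D_kX\|_p\le4h^2\sum_{j\in J}\sum_{\nu\ni j}y_\nu\le4Kmh^2.$$

Let $I=J\cup\{k:\|D_kX\|_p>h^{-4}\}$ and $Z=E[X\mid\mathscr F_I]$. Then $|I|\le Cmh^6$. By (A.2) applied to the complement of $I$, $\|X-Z\|_p^2\le Ch^{-4}mh^2$. ∎

**Proof of Lemma B.2.** Fix $d\in\{1,2,4,\ldots\}$ with $d\le m$. Consider the $\nu$ with $y_\nu>0$, $d\le|J_\nu|<2d$ and $J_\nu\cap J\ne\emptyset$, and put $p_\nu=y_\nu d^\beta/(Km)$. Then $\sum_{\nu\ni j}p_\nu\le1/m$ for each $j$, and hence $\sum_\nu p_\nu\le1$.

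Make $q=\lceil m/d\rceil$ independent draws $\nu_1,\ldots,\nu_q$, each equal to $\nu$ with probability $p_\nu$ and blank otherwise. Omitting blanks, set

$$X=\sum_{i=1}^q\frac{c_{\nu_i}Y_{\nu_i}}{q\,p_{\nu_i}}.$$

For each outcome of the draws, $D_JX$ depends on at most $2dq\le4m$ shocks, and each summand of $X$ has norm at most $Kd^{1-\beta}$. By (A.2),

$$\|D_JX\|_p^2\le Cd^{2-2\beta}\sum_{j\in J}N_j^2,\qquad N_j=|\{i:j\in J_{\nu_i}\}|.$$

The variable $N_j$ is binomial with mean at most $2/d$, so its second moment is at most $6/d$. Thus the average of $\|D_JX\|_p$ over the draws is at most $C\sqrt m\,d^{1/2-\beta}$. The average of $D_JX$ is the part of $D_J\widetilde S$ with $d\le|J_\nu|<2d$.

Take as the $Z_a$ the possible values of $D_JX$ multiplied by their probabilities. The sum over $d$ converges because $\beta>1/2$. ∎

**Proof of Lemma B.3.** We use downward induction on $l$, and normalize $\|Y\|_{p/l}=1$. Put $\overline Y=Y-EY$, $Z=D_J\widetilde S$, $s=r-l$ and $\mathcal E(v)=e^{\mathrm iv}-\sum_{k\le s}(\mathrm iv)^k/k!$. Since $\widetilde S-Z=E_J\widetilde S$ is independent of $\overline Y$, we have $E[\overline Ye^{-\mathrm ixZ}e^{\mathrm ix\widetilde S}]=0$. Hence

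$$E[Ye^{\mathrm ix\widetilde S}]=EY\,\widetilde\varphi(x)-\sum_{k=1}^s\frac{(-\mathrm ix)^k}{k!}E[\overline YZ^ke^{\mathrm ix\widetilde S}]-E[He^{\mathrm ix\widetilde S}],\qquad H=\overline Y\mathcal E(-xZ).$$

By Lemma B.2 and Hölder's inequality, $\overline YZ^k$ is a sum of variables that each depend on at most $(4k+1)m$ shocks, and whose $L^{p/(l+k)}$ norms add up to at most $Cm^{k/2}$. The induction hypothesis at level $l+k$ therefore handles the middle sum, which is empty when $l=r$. It remains to show

$$|E[He^{\mathrm ix\widetilde S}]|\le Cz^{p-l}(|\widetilde\varphi(x)|+z^\eta).\tag{B.1}$$

Note that $p-l=s+\zeta$, and that

$$|\mathcal E(v)|\le2\min(|v|^s,|v|^{s+\zeta}),\qquad|\mathcal E(v)-\mathcal E(v')|\le4(|v|+|v'|)^s|v-v'|^\zeta.$$

By (A.3) and Hölder's inequality, $\|H\|_1\le Cz^{p-l}$. This proves (B.1) for $z\ge1$.

For $0<z<1$, let $h=z^{-1/16}$. Apply Lemma B.1 to $(J,h)$ to obtain $(I_1,Z_1)$, and then to $(I_1,h^4)$ to obtain $(I_2,Z_2)$. We have $J\subset I_1\subset I_2$, $|I_2|\le Cmh^{30}$, and

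$$\|Z-Z_1\|_p+\|D_{I_1}\widetilde S-Z_2\|_p\le C\sqrt m/h.$$

The variable $H_1=\overline Y\mathcal E(-xZ_1)$ is $\mathscr F_{I_1}$-measurable, with $\|H_1\|_1\le Cz^{p-l}$ and $\|H-H_1\|_1\le Cz^{p-l}h^{-\zeta}$. Decompose

$$\widetilde S=(D_{I_1}\widetilde S-Z_2)+E_{I_1}D_{I_2}\widetilde S+Z_2+E_{I_2}\widetilde S.$$

We drop the first two terms from the exponent in $E[H_1e^{\mathrm ix\widetilde S}]$. Dropping the first costs at most

$$4E\big[|\overline Y|\,|xZ_1|^s\,|x(D_{I_1}\widetilde S-Z_2)|^\zeta\big]\le Cz^{p-l}h^{-\zeta}.$$

The second is independent of $H_1$ and has $L^1$ norm at most $C\sqrt m\,h^{15}$. Dropping it costs at most $Cz^{p-l}zh^{15}$.

What remains factorizes as $E[H_1e^{\mathrm ixZ_2}]\,E[\exp(\mathrm ixE_{I_2}\widetilde S)]$. The first factor is $O(z^{p-l})$, and the second differs from $\widetilde\varphi(x)$ by at most $Czh^{15}$. Since $h^{-\zeta}$ and $zh^{15}$ are at most $z^\eta$, (B.1) follows. ∎

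**Proof of Lemma B.4.** Let $d\ge1$ and $m_l=2^ld$. Group $0$ consists of the $\nu$ with $|J_\nu|\le d$. For $l\ge1$, group $l$ consists of those with $m_{l-1}<|J_\nu|\le m_l$. Only finitely many groups are nonempty. Define

$$S_u=\sum_{l\ge0}\min\{1,(u-l)_+\}\sum_{\nu\in\text{group }l}Y_\nu,\qquad u\ge0.$$

This path starts at $0$ and equals $S$ for large $u$. Let $\phi_u(x)=Ee^{\mathrm ixS_u}$, and let $\mathcal K_u(x)$ be the Taylor polynomial of order $r$ of $\log\phi_u(x)$ at $x=0$.

For $u\in(l,l+1)$, the subsum $S_u$ has range $m_l$, and

$$\partial_u\phi_u(x)=\mathrm ix\sum_{\nu\in\text{group }l}E[Y_\nu e^{\mathrm ixS_u}].$$

Apply Lemma B.3 at level one to each $Y_\nu$. We obtain a polynomial $P_u$ of degree at most $r$, with coefficients bounded by $\alpha_l$, such that

$$|\partial_u\phi_u-P_u\phi_u|\le\alpha_l|x|^p(|\phi_u|+|x|^\eta),\qquad\alpha_l=Cm_l^{(p-1+\eta)/2}\sum_{\nu\in\text{group }l}y_\nu.\tag{B.2}$$

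In group $l$ we have $m_l\le2d|J_\nu|$. By the last inequality in (A.1), $\sum_l\alpha_l\le Cd^{p/2}n$.

Since $p>r$, letting $x\to0$ in (B.2) identifies $P_u$ as the Taylor polynomial of $\partial_u\log\phi_u$. That is, $P_u=\partial_u\mathcal K_u$. Integrating in $u$, the cumulants of $S_u$ up to order $r$ are at most $Cd^{p/2}n$ in absolute value. The choice $d=1$ proves the bound on $\kappa_k$.

Now fix $x$ with $\tau=|x|\sqrt n\le n^\gamma$, and choose $d=1+\tau^4$. By the choice of $\gamma$, the terms of degree at least three in $\mathcal K_u(x)$ are bounded by a constant. So is

$$\Theta:=|x|^p\sum_l\alpha_l\le Cn^{-b}\tau^p(1+\tau)^{2p}.$$

For $u\ge1$, (A.3) gives $\|S-S_u\|_2\le C\sqrt{n/d}$, and hence $x^2E[S_u^2]\le\sigma^2x^2+C$. This also holds for $u\le1$, where $S_u=uS_1$. Thus $|e^{-\mathcal K_u(x)}|\le Ce^{\sigma^2x^2/2}$.

By (B.2), the function $f_u=\phi_u(x)e^{-\mathcal K_u(x)}$ satisfies $f_0=1$ and

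$$|\partial_uf_u|\le\alpha_l|x|^p\big(|f_u|+C|x|^\eta e^{\sigma^2x^2/2}\big),\qquad u\in(l,l+1).$$

Gronwall's inequality gives $|f_u-1|\le C\Theta(1+|x|^\eta e^{\sigma^2x^2/2})$. Writing $\mathcal K$ for the terminal value of $\mathcal K_u$, we conclude that

$$|\varphi(x)-e^{\mathcal K(x)}|\le Cn^{-b}\tau^p(1+\tau)^{2p}\big(e^{-c\tau^2}+|x|^\eta\big).$$

The integral of the right side against $dx/|x|$ is $O(n^{-b})$, because $\gamma(3p+\eta)\le\eta/2$.

Finally, consider the function

$$z\mapsto\exp\Big\{\sum_{k=3}^r\kappa_k(\mathrm i\sigma x)^kz^{k-2}/k!\Big\}.$$

Its value at $z=1$ is $e^{\mathcal K(x)+\sigma^2x^2/2}$. Its Taylor polynomial of order $r-2$ at zero, evaluated at $z=1$, is $\widehat G(x)e^{\sigma^2x^2/2}$. On $[0,1]$ the exponent is bounded, and its $j$-th derivative is $O(\tau^2|x|^j)$. Hence

$$|e^{\mathcal K(x)}-\widehat G(x)|\le C|x|^{r-1}(1+\tau^2)^{r-1}e^{-c\tau^2}.$$

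This contributes $O(n^{-(r-1)/2})=O(n^{-b})$ to the integral. ∎

**Proof of Lemma B.5.** Let $\{\varepsilon_j'\}$ be an independent copy of the shocks, and let $E'$ integrate over it. A superscript $j$ or $A$ indicates that the corresponding shocks are replaced by their copies. Put $\xi_j=|E_je^{\mathrm ixS}|$.

*Step 1: many shocks have a nondegenerate effect.* We have $\|D_jS\|_p\le2\pi_j$ and $\sum_j\|D_jS\|_2^2\ge n/K$. It follows that the set $\mathcal J_0=\{j:\|D_jS\|_2\ge1/(4K^2)\}$ satisfies

$$n/(8K^3)\le|\mathcal J_0|\le8K^3n.$$

For $j\in\mathcal J_0$, the variable $V_j=S^j-S$ has $E[V_j^2]\ge c$ and $\|V_j\|_3\le4K$. So there are $B_0\ge1$ and $c_1>0$ with $E[V_j^21\{|V_j|\le B_0\}]\ge c_1$. Choose a Lipschitz function $\chi$ with

$$v^21\{|v|\le B_0\}\le\chi(v)\le v^21\{|v|\le2B_0\}.$$

Put $g_j=E_jE'\chi(V_j)$ and $x_0=1/(2B_0)$. For $|x|\le x_0$,

$$\xi_j^2=E_jE'\cos(xV_j)\le1-x^2g_j/3.$$

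Thus $\xi_j\le e^{-cx^2}$ for all $j$ in the random set $\mathcal G=\{j\in\mathcal J_0:g_j\ge c_1/4\}$.

Let $\Gamma=\sum_{j\in\mathcal J_0}g_j$, so that $E\Gamma\ge c_1|\mathcal J_0|$. Define $\overline\Gamma$ in the same way, using only the terms of $S$ with $|J_\nu|\le\sqrt n$. Put $\bar\beta=\min(\beta,1)$. The Lipschitz property gives $\|\Gamma-\overline\Gamma\|_p\le Cn^{1-\beta/2}$ and

$$\|D_k\overline\Gamma\|_p\le C\sum_j\ \sum_{\nu\ni j,k;\ |J_\nu|\le\sqrt n}y_\nu\le Cn^{(1-\bar\beta)/2}\pi_k.$$

By (A.2), $\|\Gamma-E\Gamma\|_p\le Cn^{1-\bar\beta/2}$. The $g_j$ are bounded, so $\Gamma\ge c_1|\mathcal J_0|/2$ implies $|\mathcal G|\ge c_2|\mathcal J_0|$ for a constant $c_2>0$. Markov's inequality gives

$$\Pr(|\mathcal G|<c_2|\mathcal J_0|)\le Cn^{-p\bar\beta/2},\tag{B.3}$$

and $p\bar\beta/2>b$ by (A.1).

*Step 2: a set of weakly interacting shocks.* Fix $x$ in the stated range, and put

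$$\tau=|x|\sqrt n,\qquad a=L^4/x^2,\qquad\delta=a/|\mathcal J_0|,\qquad\mu=L\sqrt\delta.$$

Then $L^4\le a\le n$ and $\delta\le CL^4/\tau^2<1$. Call $\nu$ *short* if $|J_\nu|\le1/\delta$. Let $\omega_{jk}$ be the sum of $y_\nu$ over short $\nu$ with $j,k\in J_\nu$, where $j=k$ is allowed. Since $\beta>1/2$, we have $\sum_j\omega_{jk}\le\pi_k/\sqrt\delta$.

Draw $A_0\subset\mathcal J_0$, independently of the shocks, by including each index independently with probability $\delta$. Prune it to

$$A=\Big\{j\in A_0:\sum_{k\in A_0\setminus\{j\}}\omega_{jk}\le\mu\Big\}.$$

We claim that some realization of $A_0$ has the following properties, where the probability in (ii) refers to the shocks only.

(i) $|A_0|\le2a$ and $|A_0\setminus A|\le c_2a/4$.

(ii) $\Pr(|A_0\cap\mathcal G|<c_2a/2)\le Cn^{-p\bar\beta/2}$.

(iii) $\sum_{j\in A_0}\min(\omega_{jk},\mu)\le2L\mu$ for every $k\in\mathcal J$.

(iv) $\sum_{\nu:\,|J_\nu\cap A_0|>a/L^2}|J_\nu|y_\nu\le n^{-p}$.

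Property (i) holds with probability tending to one, by Chernoff's bound and because $E|A_0\setminus A|\le Ka/L$.

For (ii), the joint probability over $A_0$ and the shocks is at most $Cn^{-p\bar\beta/2}+e^{-ca}$, by (B.3) and Chernoff's bound. By Markov's inequality, (ii) holds with probability at least $1/2$.

For (iii) and (iv), recall that a sum $X$ of independent $[0,1]$-valued variables satisfies $Ee^X\le e^{2EX}$. The sum $X_k=\sum_{j\in A_0}\min(\omega_{jk}/\mu,1)$ has mean at most $\pi_k/L$. Hence

$$\sum_k\Pr(X_k>2L)\le\sum_k\frac{Ee^{X_k}-1}{n^2-1}\le\frac{Cn}{n^2-1}\to0.$$

Likewise, $|J_\nu\cap A_0|$ has mean at most $Ca/L^3$, so it exceeds $a/L^2$ with probability at most $e^{-L^2/2}$. The sum in (iv) thus has mean at most $Kne^{-L^2/2}$, and Markov's inequality completes the proof of the claim.

Fix such a realization, and put $k_\nu=|J_\nu\cap A|$. Given $j\in A$ and $k\in\mathcal J$, the sum of $y_\nu$ over short $\nu\ni j,k$ with $k_\nu\ge2$ is at most $\omega_{jk}$. By the definition of $A$, it is also at most $\mu$. The $\nu\ni k$ that are not short have total at most $K\sqrt\delta$. Therefore (iii) gives, for every $k$,

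$$\sum_{\nu\ni k,\ k_\nu\ge2}y_\nu\le K\sqrt\delta+2L\mu\le\frac1\Lambda,\qquad\Lambda:=\frac1{3L^2\sqrt\delta}\ge\frac{c\tau}{L^4}.\tag{B.4}$$

*Step 3: resampling.* We have $\varphi(x)=E\exp(\mathrm ixS^A)$ and $S^A=Q+\sum_\nu R_\nu$, where

$$Q=E_AS+\sum_{j\in A}(S^j-E_jS),\qquad R_\nu=Y_\nu^A-E_AY_\nu-\sum_{j\in A}(Y_\nu^j-E_jY_\nu).$$

Given the original shocks, $E_AS$ is constant and the summands $S^j-E_jS$ are independent. The $j$-th is a function of $\varepsilon_j'$, and its characteristic function at $x$ has modulus $\xi_j$.

Each $R_\nu$ has mean zero, depends only on the pairs $(\varepsilon_j,\varepsilon_j')$ with $j\in J_\nu$, and vanishes if $k_\nu\le1$. The sum in its definition has at most $k_\nu$ nonzero terms, which are martingale differences. So $\|R_\nu\|_p\le C\sqrt{k_\nu}\,y_\nu$. By (iv), the $R_\nu$ with $k_\nu>a/L^2$ have total $L^1$ norm $O(n^{-p})$. From now on, sums run over the $\nu$ with $2\le k_\nu\le a/L^2$ and $y_\nu>0$.

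*Step 4: truncation.* Put $\Lambda_\nu=(\Lambda+|J_\nu|^\beta/K)/2$ and $\theta_\nu=y_\nu\Lambda_\nu$. By (B.4), Assumption 1 and (i),

$$\sum_{\nu\ni k}\theta_\nu\le1\quad\text{for all }k,\qquad\sum_\nu k_\nu\theta_\nu\le|A|\le2a.$$

In particular, $\sum_\nu\theta_\nu\le a$. Let $H_\nu=xR_\nu/\theta_\nu$, so that $\|H_\nu\|_p\le C|x|\sqrt{k_\nu}/\Lambda_\nu$. Let $\overline H_\nu$ be $H_\nu1\{|H_\nu|\le1\}$ minus its mean, and set $X=\sum_\nu\theta_\nu\overline H_\nu$.

We have $E|H_\nu-\overline H_\nu|\le2E|H_\nu|^p$ and $k_\nu^b\le C\Lambda_\nu^{b/\beta}$. Using $|x|^pa=L^4\tau^{p-2}n^{-b}$, we obtain

$$\begin{aligned}E\Big|x\sum_\nu R_\nu-X\Big|&\le C|x|^p\sum_\nu k_\nu\theta_\nu\,k_\nu^b\Lambda_\nu^{-p}\le C|x|^pa\,\Lambda^{b/\beta-p}\\&\le CL^{4p+4}n^{-b}\tau^{b/\beta-2}\le Cn^{-b-c}.\end{aligned}\tag{B.5}$$

The last step uses $b/\beta<2$ and $\tau\ge n^\gamma$.

Next, apply Finner's inequality to the independent pairs $(\varepsilon_j,\varepsilon_j')$. It extends to our countable family by bounded convergence. Since $\overline H_\nu$ is centered and bounded by $2$,

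$$Ee^{\pm3X}\le\prod_\nu\big(Ee^{\pm3\overline H_\nu}\big)^{\theta_\nu}\le\exp\Big(C\sum_\nu\theta_\nu E[H_\nu^2]\Big)\le\exp(CL^4\Lambda^{-2})\le2.$$

With $M=\lceil pL\rceil$, it follows that

$$E\Big|e^{\mathrm iX}-\sum_{k<M}\frac{(\mathrm iX)^k}{k!}\Big|\le\frac{E|X|^M}{M!}\le3^{-M}Ee^{3|X|}\le4n^{-p}.\tag{B.6}$$

*Step 5: the remaining terms.* The event $\Omega_0=\{|A\cap\mathcal G|\ge c_2a/4\}$ depends only on the original shocks. By (i) and (ii), $\Pr(\Omega_0^c)\le Cn^{-p\bar\beta/2}$.

For $k<M$, a product $\overline H_{\nu_1}\cdots\overline H_{\nu_k}$ involves at most $Ma/L^2\le c_2a/8$ of the copies $\varepsilon_j'$, $j\in A$. Integrating over the other copies first, we obtain on $\Omega_0$

$$\big|E'[e^{\mathrm ixQ}\,\overline H_{\nu_1}\cdots\overline H_{\nu_k}]\big|\le2^k\prod_{j\in A\setminus\bigcup_iJ_{\nu_i}}\xi_j\le2^ke^{-cx^2a}=2^ke^{-cL^4}.$$

Expanding the powers of $X$ and using $\sum_\nu\theta_\nu\le a\le n$, we have on $\Omega_0$

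$$\Big|E'\Big[e^{\mathrm ixQ}\sum_{k<M}\frac{(\mathrm iX)^k}{k!}\Big]\Big|\le M(2a)^Me^{-cL^4}\le n^{-p}.$$

Together with (B.6), this gives $|Ee^{\mathrm ixQ+\mathrm iX}|\le\Pr(\Omega_0^c)+5n^{-p}$. By Step 3 and (B.5), $|\varphi(x)-Ee^{\mathrm ixQ+\mathrm iX}|\le Cn^{-b-c}$. Since $p\bar\beta/2>b$, the lemma follows. ∎
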